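# LINEAR COMPLEMENTARITY PROBLEMS WITH A SINGLE KKT POINT ARE HARD FOR PROMISE-UEOPL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Descent methods solve the linear complementarity problem $x\ge0$, $Mx+q\ge0$, $x^T(Mx+q)=0$ when every Karush-Kuhn-Tucker (KKT) point of the associated quadratic program is a solution. It is shown that finding an exact solution is hard for the class PromiseUEOPL even if the program has exactly one KKT point, this point is a solution, and $M+M^T$ has at most two negative eigenvalues. The hard instances also have a unique nondegenerate Lemke path and a unique central path. With these promises added, the problem is complete for the class. Minimizing a quadratic function with exactly one KKT point on the unit cube is PromiseUEOPL-hard as well. Hence neither problem has a polynomial algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. The matrices constructed are not P-matrices.

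AMS (MOS) Classification: 90C33, 90C20, 68Q17

Key Words: Linear complementarity, KKT point, Lemke's method, central path, computational complexity

## SIGNIFICANCE AND EXPLANATION

A local method for a nonconvex problem is usually justified by showing that nothing can trap it. This work constructs linear complementarity problems which have no trap for a descent method, no turning point for Lemke's method and no second branch of the central path. Under cryptographic assumptions they still cannot be solved efficiently by any method.

## 1. INTRODUCTION

We study the complexity of the linear complementarity problem (LCP): given a rational $n\times n$ matrix $M$ and a rational vector $q$, written in binary, find $x$ with

$$x\ge0,\qquad s:=Mx+q\ge0,\qquad x^Ts=0. \tag{1.1}$$

Shiau [11] solves (1.1) by a sequence of linear programs which descend on

$$\min f(x):=x^T(Mx+q)\quad\text{subject to}\quad x\ge0,\ Mx+q\ge0. \tag{1.2}$$

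That method, LCP-ILP, terminates at a solution under a convexity assumption called Condition (A). It also does so when $M$ is positive semidefinite, quasi-diagonally dominant or a P-matrix. For these three classes the proof uses only the fact that all KKT points of (1.2) solve (1.1). The matrices with this property for every $q$ are the row sufficient ones [4].

We ask whether this property of an instance makes the instance tractable. We take it in a strong form, and add the corresponding properties for pivoting and interior point methods.

**Condition (B)** The program (1.2) has exactly one KKT point, and this point solves (1.1).

**Condition (C)** For every $t\ge0$, problem (1.1) with $q$ replaced by $q+te$ has exactly one solution. At this solution at least $n$ of the $2n+1$ numbers $x_i,s_i,t$ are positive.

**Condition (D)** For every $\mu>0$, exactly one feasible point of (1.2) satisfies $x_is_i=\mu$ for all $i$.

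Under (B), LCP-ILP finds the solution from any starting vertex. Under (C), Lemke's method finds it with a strictly decreasing artificial variable. Condition (D) says that the central path exists and is unique. For a P-matrix all three hold, apart from the nondegeneracy in (C), which is obtained by perturbing $q$ [3, 9].

It is shown that solving (1.1) under the promise of (B), (C) and (D) is complete for PromiseUEOPL, even when $M+M^T$ has at most two negative eigenvalues. This class, introduced in [6], contains the P-matrix LCP, unique sink orientations and simple stochastic games. It also contains problems that are hard under cryptographic assumptions [2, 8]. The same hardness follows for quadratic programs on the cube with exactly one KKT point.

The closest earlier result is that of Fearnley, Goldberg, Hollender and Savani [5], that finding a KKT point of a quadratic function on the cube is CLS-complete. Two negative eigenvalues suffice for this [12]. Those theorems do not restrict the number of KKT points or require them to be global minima. We borrow from [5] the simulation of a circuit by terms of decreasing weight, and the observation that the KKT conditions then perform backpropagation. The embedding of a line as a staircase valley follows Hubáček and Yogev [8], whose objective is given by a circuit. Ahmadi and Hall [1] obtain hardness without spurious critical points for a quartic multiplied by an exponential. Ghosh, Goldberg and Hollender [7] obtain hardness for bimatrix games with a unique equilibrium, a promise which does not concern the KKT points of (1.2). Hardness of the P-matrix LCP itself is conjectured in [6] and is not proved here. See [10] for recent algorithms for that problem.

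Throughout, $e$ is a vector of ones, $a^+:=\max\{a,0\}$, $a^-:=(-a)^+$, and $\|\cdot\|$ is the maximum norm. A *KKT pair* of (1.2) is a feasible $x$ with a multiplier $\nu$ such that

$$\nu\ge0,\quad \nu^Ts=0,\quad s+M^T(x-\nu)\ge0,\quad x^T\big(s+M^T(x-\nu)\big)=0. \tag{1.3}$$

We use the standard fact that if $P$ is a P-matrix and $w_i(Pw)_i\le0$ for all $i$, then $w=0$ [3].

PromiseUEOPL consists of the promise problems reducible in polynomial time to the following one [6]. Boolean circuits $S,P$ map bit strings to bit strings, and a third circuit computes an integer potential $\Phi$. There is an arc from $a$ to $b$ if $b=S(a)\ne a$ and $P(b)=a$. It is promised that the arcs form one path starting at the zero string, that $\Phi(0)=0$, and that $\Phi$ strictly increases along the path. The last vertex is to be found.

## 2. THE BASIC IDEA

It is convenient to start from the following form of the path problem.

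**2.1 The Largest Element Problem.** Let $N=2^k$ and $0\in V\subseteq\{0,\dots,N-1\}$. A given Boolean circuit decides membership in $V$. For $\ell\in V$ it is promised to return the next smaller element $\operatorname{pred}(\ell)$ and the next larger element $\operatorname{succ}(\ell)$, or $\ell$ itself where there is none. Find $\max V$.

**2.2 Lemma.** Problem 2.1 is complete for PromiseUEOPL.

*Proof.* Given a path on strings of length $l$, let $V$ consist of the numbers $2^l\Phi(a)+a$ with $a$ on the path. A nonzero string is on the path iff it meets an arc. Hence membership and both neighbors are computable, and $\max V$ gives the last vertex. Conversely, join consecutive elements of $V$, let $S$ and $P$ fix all other strings, and put $\Phi(\ell)=\ell$. □

We draw $V$ as a staircase in the quadrant $z=(z_1,z_2)\ge0$. Let $W:=\{200\ell,\ 200\ell+2\mid \ell\in V\}$ and

$$\varphi_\omega(z):=\max\{\omega-z_1,\ z_2-\omega\},\qquad \sigma(z):=\min_{\omega\in W}\varphi_\omega(z).$$

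The staircase is the set $\sigma=0$. It begins at the origin and ends with a horizontal ray at height $200\max V+2$. Since $\min W=0$,

$$-z_1\le\sigma(z)\le z_2. \tag{2.1}$$

The affine pieces of $\sigma$ have gradients $(-1,0)$ and $(0,1)$. Hence for any $z,z'$,

$$\sigma(z)-\sigma(z')=v^T(z-z')\quad\text{for some } v=(-\alpha,1-\alpha)^T,\ 0\le\alpha\le1. \tag{2.2}$$

Put $\tau:=z_1+z_2$, $\delta:=1/(400N)$ and

$$h_1:=2(|\sigma|-1)^+-\sigma+\delta\tau-2,\qquad h_2:=2(|\sigma|-1)^++\sigma+\delta\tau-2.$$

Note that $h_i\ge\delta\tau-3$. The only zero of $h$ lies on the final ray. For two points of the band $|\sigma|\le1$, (2.2) gives

$$h(z)-h(z')=P_\alpha(z-z'),\qquad P_\alpha:=\begin{pmatrix}\delta+\alpha&\delta-1+\alpha\\ \delta-\alpha&\delta+1-\alpha\end{pmatrix}. \tag{2.3}$$

The diagonal entries of $P_\alpha$ are at least $\delta$, and its determinant is $2\delta$. So it is a P-matrix, and it remains one if each entry is changed by at most $\delta/10$.

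The circuit does not let us evaluate $\sigma$ everywhere. Near the staircase, however, one of the coordinates reveals an element of $V$, and far from it $\min\{10,h_i\}$ is constant. This allows us to compute the truncated map. We must do so without creating false derivatives, since they would produce additional KKT points.

A *network* consists of gates $y_j=a_j(z,y)^+$, $j=1,\dots,m$, and two outputs $H_i(z,y)$. Here $a_j$ is affine in $z,y_1,\dots,y_{j-1}$, and $H_i$ is affine in $z,y$. We write $a_j(z)$ and $H_i(z)$ for the values obtained on input $z$.

Given *slopes* $\theta\in[0,1]^m$, replace each gate by $y_j=\theta_ja_j(z,y)$. Gradients with respect to $z$ in this linear network are called *formal*, and $J(\theta)$ is the $2\times2$ Jacobian of its outputs. The slopes are *admissible at* $z$ if

$$\theta_j=1\ \text{ when } a_j(z)\ge\tfrac14,\qquad \theta_j=0\ \text{ when } a_j(z)\le-\tfrac14.$$

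**2.3 Lemma.** From an instance of Problem 2.1 one can construct in polynomial time a network such that, at each $z\ge0$, one of the following holds.

(i) $H(z)=(10,10)$, and $J(\theta)=0$ for all admissible $\theta$.

(ii) $H_i(z)=\min\{10,h_i(z)\}$, and for each admissible $\theta$ the rows of $J(\theta)$ are

$$\kappa_1\big(\delta e+(\beta-1)v\big)^T,\qquad \kappa_2\big(\delta e+(\beta+1)v\big)^T.$$

Here $\kappa_i\in[0,1]$, $v$ has the form in (2.2), and $|\beta|\le2$. Also $\beta\ge0$ if $\sigma(z)\ge-\frac12$, and $\beta\le0$ if $\sigma(z)\le\frac12$.

Moreover, (ii) holds if $z\le e$. If $\min_iH_i(z)\le\frac13$, then (ii) holds with $H(z)=h(z)$, $\kappa_1=\kappa_2=1$ and $\delta\tau\le4$.

*Proof.* See Appendix. □

## 3. THE REDUCTION

Let the integer $A\ge2$ bound the sum of the absolute values of the nonconstant coefficients in each $a_j$ and $H_i$, and let $B:=A^{m+1}$. For any slopes, the rows of $J(\theta)$ have absolute sum at most $B$. Likewise, adding 1 to the value of one gate changes each output of the linear network by at most $B$.

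We call $(z,y,\hat a,\hat H)$ a *run of accuracy* $\epsilon'$ if all of

$$|\hat a_j-a_j(z,y)|,\qquad |y_j-\hat a_j^+|,\qquad |\hat H_i-H_i(z,y)|$$

are at most $\epsilon'$. In that case, for every $z'$,

$$|\hat a_j-a_j(z')|,\ \ |\hat H_i-H_i(z')|\ \le\ 3B\epsilon'+B\|z-z'\|. \tag{3.1}$$

Indeed, let $E_j$ be the largest deviation of $z,y_1,\dots,y_j$ from their exact values at $z'$. Then $E_j\le AE_{j-1}+2\epsilon'$, so $E_j+2\epsilon'\le A^j(E_0+2\epsilon')$, and (3.1) follows.

**3.1 The Construction.** Put

$$\gamma:=\frac{\delta}{10^4},\qquad \epsilon:=\frac{\delta}{1000B^2},\qquad \eta:=3B\epsilon,\qquad d_j:=\epsilon^{-3}(mA)^{2(m-j)}.$$

Let $x=(z,r,y)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^m$. Define $M$ and $q$ by letting the components of $Mx+q$ complementary to $z_i$, $r_i$ and $y_j$ be, respectively,

$$H_i(z,y)+r_i,\qquad \tfrac1{100}-\gamma z_i,\qquad d_j\big(y_j-a_j(z,y)\big).\quad\square$$

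All these numbers have polynomial length, and $\epsilon<\eta<10^{-4}$.

We shall replace $q$ by $q+p+te$, where $\|p\|\le\epsilon$ and $t\ge0$. The three kinds of components of $s$ are then written

$$G_i:=\hat H_i+r_i+t,\qquad c_i+t,\qquad d_j(y_j-\hat a_j). \tag{3.2}$$

Thus $\hat H_i$ and $c_i$ are $H_i(z,y)$ and $\frac1{100}-\gamma z_i$ plus the corresponding components of $p$. The number $\hat a_j$ differs from $a_j(z,y)$ by a constant of size at most $(\epsilon+t)/d_j$. For $z\ge0$,

$$c_i\le0.0101,\qquad z_i+c_i>0,\qquad\text{and}\qquad c_i\ge0.0095\ \text{ if }\delta\tau\le4. \tag{3.3}$$

**3.2 Lemma.** $M+M^T$ has at most two negative eigenvalues.

*Proof.* Let $a_{jl}$ be the coefficient of $y_l$ in $a_j$, and let $\tilde y_j:=\sqrt{d_j}\,y_j$. On the subspace $z=0$, which has codimension two,

$$x^TMx=\sum_j\tilde y_j^2-\sum_{l<j}a_{jl}\sqrt{d_j/d_l}\ \tilde y_j\tilde y_l\ \ge\ \sum_j\tilde y_j^2-\max_j\tilde y_j^2\ \ge\ 0.\quad\square$$

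The next theorem excludes false KKT points on the whole feasible region.

**3.3 Theorem.** Let $\|p\|\le\epsilon$. Every KKT pair $(x,\nu)$ of (1.2) for the data $(M,q+p)$ has $\nu=x$. In particular $x^Ts=0$.

*Proof.* We use (3.2) with $t=0$. Let $\xi\in\mathbb R^2$ be the part of $x-\nu$ indexed by $z$. The conditions (1.3) on $G_i$ and $r_i$ give

$$-c_i\le\xi_i\le z_i,\qquad \xi_i=z_i\ \text{ if }G_i>0,\qquad \xi_i=-c_i\ \text{ if }r_i>0. \tag{3.4}$$

Since $z_i+c_i>0$, the numbers $G_i$ and $r_i$ are not both positive. Hence $G_i=\hat H_i^+$ and $r_i=\hat H_i^-$. Also $c_i\ge0$ gives $z_i\le101/\delta$, so $|\xi_i|\le101/\delta$.

We first eliminate the gates. Let $\bar y_j:=y_j-\hat a_j\ge0$. Let $\nu_j$ and $\zeta_j$ be the components of $\nu$ and of $s+M^T(x-\nu)$ indexed by $y_j$. They are nonnegative, and $\nu_j\bar y_j=\zeta_jy_j=0$. Put

$$b_j:=d_j(\nu_j-y_j),\qquad b_j':=\zeta_j-d_j\bar y_j,\qquad \lambda_j:=\sum_i\xi_i\frac{\partial H_i}{\partial y_j}+\sum_{l>j}b_l\frac{\partial a_l}{\partial y_j}.$$

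The definition of $\zeta_j$ and complementarity give

$$b_j+b_j'=\lambda_j,\qquad b_jb_j'=d_j\nu_j\zeta_j+d_j^2y_j\bar y_j\ge0. \tag{3.5}$$

Hence $b_j=\theta_j\lambda_j$ and $b_j'=(1-\theta_j)\lambda_j$ for some $\theta_j\in[0,1]$. The recursion for $\lambda_j$ is therefore the chain rule for $\xi^TH$ in the linear network with slopes $\theta$. It follows that $|\lambda_j|\le202B/\delta\le\epsilon d_j$. By (3.5),

$$0\le y_j-\hat a_j^+=\min\{y_j,\bar y_j\}\le|\lambda_j|/(2d_j)\le\epsilon.$$

So we have a run of accuracy $\epsilon$, and $\hat a_j,\hat H_i$ are within $\eta$ of $a_j(z),H_i(z)$.

The slopes can be taken admissible. If $a_j(z)\le-\frac14$, then $\bar y_j>\epsilon$, so $\nu_j=0$. Since $|b_j'|\le\epsilon d_j$, we also have $\zeta_j>0$. Thus $y_j=0$ and $b_j=0$. Similarly, if $a_j(z)\ge\frac14$, then $y_j>\epsilon$. This gives $\zeta_j=0$ and $\nu_j>0$, so $\bar y_j=0$ and $b'_j=0$.

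Put $\psi_i:=\hat H_i^+-\gamma\hat H_i^-$ and

$$g:=\psi+J(\theta)^T\xi.$$

By the chain rule, the component of $s+M^T(x-\nu)$ indexed by $z_i$ equals $g_i$ plus $\gamma$ times the multiplier of $c_i\ge0$. Therefore

$$g_i\le0\ \text{ if }z_i>0,\qquad g_i\ge0\ \text{ if }c_i>0. \tag{3.6}$$

When Lemma 2.3 (ii) applies, let $u:=(1-\alpha,\alpha)^T\ge0$, so that $u^Tv=0$ and $u^Te=1$.

*Case 1.* $\hat H_1>0$ and $\hat H_2>0$.

Then $\xi=z$ and $\psi>0$. Also $z\ne0$, since $H(0)=(-2,-2)$. In alternative (i) of Lemma 2.3 we get $g>0$, contrary to (3.6). In alternative (ii), $J(\theta)u=\delta(\kappa_1,\kappa_2)^T\ge0$. Thus $u^Tg>0$, and (3.6) excludes $z>0$.

If $z_1=0<z_2$, then $\sigma\ge0$ by (2.1). So $\beta\ge0$ and $J_{22}\ge0$, which gives $g_2=\psi_2+J_{22}z_2>0$, again contrary to (3.6). If $z_2=0<z_1$, then $\beta\le0$, $J_{11}\ge0$ and $g_1>0$. Hence Case 1 does not occur.

In the remaining cases $\min_i\hat H_i\le0$. By Lemma 2.3 and (3.3), $H(z)=h(z)$, $\kappa_i=1$ and $c_i>0$. So $g\ge0$ and $z_ig_i=0$.

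*Case 2.* $|\sigma(z)|>\frac12$.

We may assume $\sigma>\frac12$, since interchanging the indices and changing the signs of $\sigma,\beta,v$ preserves all the relations used below. Then $z_2>\frac12$, $g_2=0$ and $0\le\beta\le2$. Since $h_2-h_1=2\sigma$, we have $\hat H_2>\hat H_1$ and $\psi_2>\psi_1$. Write

$$g=\psi+\delta(\xi_1+\xi_2)e+Qv,\qquad Q:=(\beta-1)\xi_1+(\beta+1)\xi_2.$$

From $0\ge g_2-g_1=\psi_2-\psi_1+Q$ we get $Q<0$.

Suppose $\hat H_2\le0$. Then $\psi\le0$ and $\xi_1=-c_1<0$. From $u^Tg\ge0$ we get $\xi_1+\xi_2\ge0$. Hence $Q=\beta(\xi_1+\xi_2)+\xi_2-\xi_1>0$, a contradiction.

Suppose $\hat H_2>0$. Then $\xi_2=z_2>\frac12$, and $0>Q\ge\xi_2-|\xi_1|$. By (3.3) and (3.4) this forces $\xi_1>\frac12$, so $z_1>0$ and $r_1=0$. Thus $g=0$ and $\psi\ge0$. But then $u^Tg\ge\delta(\xi_1+\xi_2)>0$, a contradiction.

*Case 3.* $|\sigma(z)|\le\frac12$.

Now $\beta=0$ and $J(\theta)=P_\alpha$, and we can argue as for row sufficient matrices [4]. By (3.4), $\xi_ig_i\le z_ig_i=0$ and $\xi_i\psi_i\ge0$. Hence $\xi_i(P_\alpha^T\xi)_i\le0$ for both $i$, so $\xi=0$.

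Then $r=0$ by (3.4), and the multipliers of $c_i\ge0$ vanish because $c_i>0$. Backward induction gives $\lambda_j=b_j=0$, that is, $\nu_j=y_j$. So $\nu=x$, and $x^Ts=\nu^Ts=0$. □

The same instance has a unique Lemke path and a unique central path.

**3.4 Theorem.** Let $\|p\|\le\epsilon$, $t\ge0$, $\mu\ge0$ and $t\mu=0$. Then the system

$$x\ge0,\qquad s=Mx+q+p+te\ge0,\qquad x_is_i=\mu\ \text{ for all } i \tag{3.7}$$

has exactly one solution. For $t=\mu=0$ this solution satisfies $\lfloor z_2/200\rfloor=\max V$.

*Proof.* See Appendix. □

## 4. THE COMPLEXITY RESULTS

**4.1 Theorem.** Solving (1.1) under the promise of Conditions (B), (C) and (D) is complete for PromiseUEOPL. Hardness holds even if $M+M^T$ has at most two negative eigenvalues. Membership requires only Condition (C).

*Proof.* For hardness, apply Construction 3.1 to an instance of Problem 2.1. Take $p=(\epsilon_0,\epsilon_0^2,\dots,\epsilon_0^n)^T$ with $0<\epsilon_0\le\epsilon$. Any $n-1$ columns of $[I,-M,-e]$ are orthogonal to a nonzero integer vector of polynomial length. Its inner product with $q+p$ is a nonzero polynomial in $\epsilon_0$ whose coefficients have polynomial length. By Cauchy's root bound we can compute an $\epsilon_0$ of polynomial length below all positive roots of these polynomials.

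Then $q+p$ is not in the span of any $n-1$ columns, which gives the nondegeneracy in (C). Theorem 3.4 gives the rest of (C), and also (D). The unique solution minimizes (1.2), so it is a KKT point. By Theorem 3.3 there is no other, and (B) holds. The solution reveals $\max V$, so hardness follows from Lemmas 2.2 and 3.2.

For membership we follow the treatment of P-matrices in [6]. Assume (C) and $q\not\ge0$. By nondegeneracy, Lemke's method traces a simple path from its primary ray either to $t=0$ or to a secondary ray [3]. By uniqueness, $t$ is injective on this path, and so it strictly decreases. This excludes a secondary ray. The path therefore passes through every $t\ge0$. By uniqueness again, it contains every vertex of

$$\{(x,s,t)\ge0\mid s=Mx+q+te\}$$

at which $x^Ts=0$.

Encode these vertices by their bases, with the first one renamed as the zero string. They can be recognized in polynomial time, and their neighbors on the path are found by single pivots. Let $S$ and $P$ fix all other strings. Let $t_0$ be the value of $t$ at the first vertex, and let $\Delta$ be a bound of polynomial length on the denominators of $t$ at vertices. Then $\Phi:=\lfloor\Delta^2(t_0-t)\rfloor$ is a strictly increasing potential. □

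Because Theorem 3.3 allows perturbations and identifies the multipliers, the constraints can be reduced to simple bounds.

**4.2 Theorem.** Finding the minimizer of a rational quadratic function on a unit cube is hard for PromiseUEOPL, even under the promise that there is exactly one KKT point and the minimum value is zero.

*Proof.* Let $(M,q)$ be given by Construction 3.1, with solution $(\bar x,\bar s)$. Let

$$F_p:=\{(x,s)\ge0\mid s-Mx=q+p\}.$$

By Cramer's rule we can compute $R$, of polynomial length, which exceeds all coordinates of all vertices of $F_p$ for $\|p\|\le\epsilon$. Put $\Lambda:=2nR^2/\epsilon^2$ and minimize

$$x^Ts+\tfrac{\Lambda}{2}\|s-Mx-q\|_2^2\quad\text{on }[0,R]^{2n}.$$

The unique solution of an LCP is a vertex. So $(\bar x,\bar s)$ lies in the box, and it attains the minimum value zero.

Let $(x,s)$ be any KKT point, and let $p:=s-Mx-q$. The derivative toward $(\bar x,\bar s)$ is nonnegative, so

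$$\Lambda\|p\|_2^2\le s^T(\bar x-x)+x^T(\bar s-s)\le2nR^2.$$

Thus $\|p\|\le\epsilon$. On $F_p$, the linearization of the objective at $(x,s)$ is $s^Tx'+x^Ts'$ plus a constant. It is bounded below, so it attains its minimum at a vertex, which lies in the box. Hence $(x,s)$ minimizes it over all of $F_p$, and $x$ is a KKT point of (1.2) for $(M,q+p)$.

By Theorems 3.3 and 3.4, $(x,s)$ is the unique solution for these data. It is therefore a vertex of $F_p$, and no upper bound is active. The KKT conditions on the box now become (1.3) with $\nu=x+\Lambda p$. Theorem 3.3 gives $p=0$, so $(x,s)=(\bar x,\bar s)$. Finally, scale the box to the unit cube. □

**4.3 Corollary.** Assume that indistinguishability obfuscation and injective one-way functions exist, both with subexponential security. Then no polynomial algorithm solves all LCPs satisfying (B), (C) and (D). Nor does one minimize all quadratic functions with exactly one KKT point on a cube.

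*Proof.* Under this assumption the Sink-of-Verifiable-Line problem has no polynomial algorithm [2]. That problem reduces to a single path with predecessors and an increasing potential [2, 8], so it belongs to PromiseUEOPL. Apply Theorems 4.1 and 4.2. □

**4.4 Remarks.**

(i) Our matrix has two zero diagonal entries, so it is not a P-matrix. Under the assumption of Corollary 4.3, a polynomial bound for the P-matrix LCP would have to use more than Conditions (B), (C) and (D) for the given $q$.

(ii) Under Condition (B) alone, and in Theorem 4.2, we prove hardness only. We do not know whether these problems belong to PromiseUEOPL.

(iii) The results concern exact solutions and data written in binary. They do not exclude algorithms for approximate KKT points whose running time is polynomial in the reciprocal of the relative error.

## APPENDIX

**Proof of Lemma 2.3.** We implement $\max\{a,b\}$ as $b+(a-b)^+$, $\min\{a,b\}$ as $a-(a-b)^+$, and $|a|$ as $\max\{a,-a\}$. The formal gradient of a maximum or minimum is a convex combination of those of its arguments. For admissible slopes it equals that of the selected argument whenever the two values differ by at least $\frac14$.

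For $i=1,2$ the network does the following.

(a) Starting with $u=z_i$, it replaces $u$ by $|u-100(2^j-1)|-100$ for $j=k,\dots,1$, and sets $D_i:=|u|$. Each step folds a grid about its center. So $D_i$ is the distance from $z_i$ to $\{0,200,\dots,200(N-1)\}$.

(b) Starting with $u=z_i+100$, for $j=k-1,\dots,0$ it puts

$$\chi_j:=\tfrac12\big[(u-200\cdot2^j+1)^+-(u-200\cdot2^j-1)^+\big]$$

and replaces $u$ by $u-200\cdot2^j\chi_j$. It sets $L_i:=\sum_j2^j\chi_j$.

(c) It evaluates the given circuit on $\chi$, using $(1-2a-2b)^+$ for NOR gates. This yields a gate value $R_i\ge0$ and a number $L_i'$. On Boolean inputs, $R_i$ is 0 if $L_i\in V$ and 1 otherwise. For $L_i\in V$ we have $L_1'=\operatorname{pred}(L_1)$ and $L_2'=\operatorname{succ}(L_2)$. It sets $w_i:=D_i+200R_i$.

If $D_i\le90$, then by induction $|u-200\cdot2^j|\ge10$ at every step of (b). So the $\chi_j$ are the bits of the index of the nearest grid point. The two gates defining each bit have equal admissible slopes, so its formal gradient is zero. We obtain the following.

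(A.1) If $w_i\le90$, then $L_i,L_i'\in V$, their admissible formal gradients vanish, and $w_i=|z_i-200L_i|$. Conversely, if $\ell\in V$ and $|z_i-200\ell|\le90$, then $L_i=\ell$ and $w_i=|z_i-200\ell|$.

Next the network forms four *candidates* $\max\{\varphi_\omega(z),\,w_i-70\}$, with

$$\omega=200L_1,\ 200L_1'\ \ \text{ for } i=1,\qquad \omega=200L_2+2,\ 200L_2'+2\ \ \text{ for } i=2.$$

It computes their minimum $\tilde\sigma$ by two levels of pairwise minima. Finally it computes

$$\rho:=(\min\{w_1,w_2\}-30)^+,$$

$$\tilde h_i:=2(\tilde\sigma-1)^++2(-\tilde\sigma-1)^++(-1)^i\tilde\sigma+\rho+\delta\tau-2,\qquad H_i:=10-(10-\tilde h_i)^+.$$

A candidate of value at most 16 has $w_i\le86$. By (A.1) its $\omega$ belongs to $W$, so its value is at least $\sigma$.

If both $\tilde h_i>11$, then (i) holds. Suppose that some $\tilde h_i\le11$. Since $\tilde h_i\ge|\tilde\sigma|+\rho-4$, we have $|\tilde\sigma|\le15$ and $\min\{w_1,w_2\}\le45$. Hence also $\sigma\le\tilde\sigma\le15$. We prove (ii) in three steps.

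*Step 1.* $\sigma\ge-17$.

Let $\omega^*\in\{200\ell^*,200\ell^*+2\}$, with $\ell^*\in V$, attain $\sigma$. Suppose $w_1\le45$. Then $\omega^*\le z_1+15$ gives $\ell^*\le L_1$. If $\ell^*=L_1$, then $\varphi_{200L_1}\le\sigma+2$. Otherwise $\ell^*\le L_1'<L_1$, and $\varphi_{200L_1'}\le\max\{-155,\sigma+2\}$.

Suppose instead $w_2\le45$. Then $\omega^*\ge z_2-15$ gives $\ell^*\ge L_2$. If $\ell^*=L_2$, then $\varphi_{200L_2+2}\le\sigma+2$. Otherwise $L_2<L_2'\le\ell^*$, and $\varphi_{200L_2'+2}\le\max\{\sigma+2,-155\}$.

In all cases $-15\le\tilde\sigma\le\max\{\sigma+2,-25\}$, as required.

*Step 2.* Let $\omega\in W$ and $\varphi_\omega\le\sigma+1$. If $\omega=200\ell$, then $L_1=\ell$ and $w_1\le20$. If $\omega=200\ell+2$, then $L_2=\ell$ and $w_2\le20$.

We have $-17\le\varphi_\omega\le16$. In the first case $\omega-z_1\ge\varphi_\omega-3$, since otherwise $\varphi_{\omega+2}<\varphi_\omega-1\le\sigma$. So $-20\le\omega-z_1\le16$. In the second case, comparison with $\omega-2$ gives $-20\le z_2-\omega\le16$. Now apply (A.1).

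*Step 3.* Values and gradients.

Step 2 for $\omega^*$ shows that some candidate equals $\sigma$ and that $\min\{w_1,w_2\}\le20$. Thus $\tilde\sigma=\sigma$, and $\rho$ and its formal gradient vanish. In particular $\tilde h=h$.

Only candidates of value at most $\sigma+\frac12$ contribute to the formal gradient of $\tilde\sigma$. By Step 2, such a candidate has $w_i-70\le-50$, while $\varphi_\omega\ge-17$. Its formal gradient is therefore that of $\varphi_\omega$, which by (A.1) is a convex combination of $(-1,0)$ and $(0,1)$. So the formal gradient $v$ of $\tilde\sigma$ has the form in (2.2).

Let $\theta'$, $\theta''$ and $\kappa_i$ be the slopes of $(\tilde\sigma-1)^+$, $(-\tilde\sigma-1)^+$ and $(10-\tilde h_i)^+$. Then (ii) holds with $\beta=2\theta'-2\theta''$.

It remains to prove the last two assertions. If $z\le e$, then $L_1=0$, $w_1\le1$ and $\rho=0$. Also $-1\le\sigma\le\tilde\sigma\le\varphi_0\le1$. So $\tilde h_i\le11$, and (ii) holds.

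If $\min_iH_i\le\frac13$, then (ii) holds and $\min_ih_i\le\frac13$, so $\delta\tau\le4$. Moreover

$$3\min_ih_i-\max_ih_i=4(|\sigma|-1)^+-4|\sigma|+2\delta\tau-4\ge-8.$$

Hence $\max_ih_i\le9$, which gives $H=h$ and $\kappa_1=\kappa_2=1$. □

**Proof of Theorem 3.4.** We use the notation (3.2). The conditions of (3.7) on $y_j$ are equivalent to

$$y_j=\phi_j(\hat a_j),\qquad \phi_j(a):=\tfrac12\Big(a+\sqrt{a^2+4\mu/d_j}\Big).$$

So $y$ and $\hat H$ are continuous functions of $z$. They form a run of accuracy

$$\max\big\{\epsilon,\ (\epsilon+t)\epsilon^3,\ \sqrt{\mu\epsilon^3}\big\}. \tag{A.2}$$

The secant slopes of $\phi_j$ lie in $[0,1]$. Hence for any $z,z'$,

$$\hat H(z)-\hat H(z')=J(\theta)(z-z'), \tag{A.3}$$

where $\theta$ is the vector of these secant slopes.

For existence, consider the rectangle defined by $z_i\ge0$ and $c_i+t\ge0$. If $\mu=0$, Brouwer's theorem gives a $z$ equal to the projection of $z-\hat H(z)-te$ on this rectangle. With $r_i:=(\hat H_i+t)^-$ it solves (3.7). If $\mu>0$, then $t=0$, and $z_i\mapsto\mu/z_i-\mu/c_i$ is a homeomorphism from the open side of the rectangle onto $\mathbb R$. Composing its inverse with $\hat H_i$, for $i=1,2$, gives a continuous map of the rectangle into itself. A fixed point, with $r_i:=\mu/c_i$, solves (3.7).

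For uniqueness, recall that $H_i(z)\ge-3$. Note also that every solution has $r_i\ge99\mu$, by (3.3) and $t\mu=0$.

*Case 1.* $t>4$.

Then $\mu=0$, and (A.2) is at most $\epsilon t$. So $G_i\ge t-3-\eta t>0$. Hence $z=0$, and then $r=0$.

*Case 2.* $\mu>B$.

Then $t=0$, and (A.2) is at most $\epsilon\mu$. So $G_i\ge99\mu-3-\eta\mu\ge\mu$, and $z_i\le1$. On $(0,1]$ the function $\mu/z_i-\mu/c_i$ has derivative at most $-\mu$. Two solutions therefore satisfy

$$\mu\|z-z'\|\le\|\hat H(z)-\hat H(z')\|\le B\|z-z'\|.$$

So $z=z'$, and the solutions coincide.

*Case 3.* $t\le4$ and $\mu\le B$.

Now (A.2) equals $\epsilon$, so $\|\hat H(z)-H(z)\|\le\eta$. We first show that every solution satisfies

$$\min_iH_i(z)\le\tfrac13,\qquad |\sigma(z)|\le\tfrac12. \tag{A.4}$$

If $z\le\frac12e$, this follows from (2.1) and Lemma 2.3. Otherwise some $z_i>\frac12$. Then $G_i\le2\mu$ and

$$-3-\eta\le\hat H_i=G_i-r_i-t\le-97\mu.$$

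This gives the first inequality of (A.4), and also $\mu<\frac1{32}$. By Lemma 2.3 and (3.3), $H(z)=h(z)$ and $r_1,r_2\in[99\mu,106\mu]$. If $\sigma>\frac12$, then $z_2>\frac12$ and

$$1-2\eta<\hat H_2-\hat H_1=G_2-G_1+r_1-r_2\le9\mu<\tfrac12,$$

which is impossible. The case $\sigma<-\frac12$ is symmetric, so (A.4) holds. In particular $c_i>0$, and $r_i=\mu/(c_i+t)$ is a nondecreasing function of $z_i$.

Let $z,z'$ belong to two solutions. Since $z_iG_i=z_i'G_i'=\mu$, we have $(z_i-z_i')(G_i-G_i')\le0$. Hence

$$(z_i-z_i')\big(\hat H_i(z)-\hat H_i(z')\big)\le0,\qquad i=1,2. \tag{A.5}$$

We claim that

$$\hat H(z)-\hat H(z')=(P_\alpha+E)(z-z') \tag{A.6}$$

for some $\alpha\in[0,1]$ and some matrix $E$ with entries at most $\delta/10$ in absolute value.

Suppose $\|z-z'\|\ge20\eta/\delta$. By (A.4) and (2.3), the left side of (A.6) differs from $P_\alpha(z-z')$ by at most $2\eta\le\frac\delta{10}\|z-z'\|$. This difference can be written as $E(z-z')$, with $E$ supported on the column of a largest component of $z-z'$.

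Suppose $\|z-z'\|<20\eta/\delta$. By (3.1), the values of $\hat a_j$ in both runs are within $\eta+20B\eta/\delta<\frac18$ of $a_j(z)$. The derivative of $\phi_j$ is within $64\mu/d_j$ of 1 on $[\frac18,\infty)$, and within the same distance of 0 on $(-\infty,-\frac18]$. So the slopes in (A.3) become admissible at $z$ after each is changed by at most $64B\epsilon^3$. The resulting Jacobian is some $P_\alpha$, by (A.4) and Lemma 2.3. Each entry of $J(\theta)$ is affine in each $\theta_j$ and bounded by $B$. It therefore changes by at most $128mB^2\epsilon^3\le\delta/10$. This proves (A.6).

Since $P_\alpha+E$ is a P-matrix, (A.5) and (A.6) give $z=z'$. As $z$ determines $y$ and $r$, the solution is unique.

Finally let $t=\mu=0$. Then $r=0$ and $\hat H\ge0$. By (A.4),

$$2(\delta\tau-2)=h_1+h_2\ge-2\eta,$$

so $\tau\ge1/\delta=400N$. Hence $\varphi_\omega(z)=z_2-\omega$ for all $\omega\in W$, and $\sigma(z)=z_2-200\max V-2$. Since $|\sigma(z)|\le\frac12$, we get $\lfloor z_2/200\rfloor=\max V$. □
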